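# WHEN MORE DIMENSION IS ENOUGH: THE SHARP ERROR FLOOR OF POTENTIAL-BASED ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing an attention output by the gradient of a potential of its key mean can leave an error that no increase in potential capacity removes. How large this error can be has remained unknown. We determine its worst-case value up to absolute constants. For a head of dimension $d$ with $n$ keys, inverse temperature $\beta$, and $k$ freely corrected output directions, it is
$$\min\Big\{1,\ \frac{\beta^{4/3}}{d},\ \frac{\beta\sqrt{\log n}}{d},\ \frac{\beta^2}{d\sqrt{k+1}}\Big\}$$
throughout a range that includes standard scaling with long contexts. At standard scaling, every attention head is therefore reproduced by one convex potential and an affine branch with mean squared error at most $6d^{-1/3}$. This holds for all keys, values, biases, query distributions, and context lengths. The potential is explicit, the output matrix is orthogonal, and no correction is used. The key mean is essential: for potentials of the query, the worst-case error stays bounded away from zero. Although a potential saves at most one nonlinear output direction in exact representation, at fixed accuracy it can replace a number of directions proportional to $d$.

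## 1 INTRODUCTION

Energy-based attention obtains its outputs by differentiating a scalar function (Ramsauer et al., 2021; Hoover et al., 2023). Ordinary attention has independent keys and values and generally admits no such description. The basic question is how much of a given head must be lost to obtain one.

Anonymous (2027) study this question for readouts that receive the attention-weighted key mean. For generic keys, they prove a positive error floor whenever the nonaffine part of the values has rank at least two. Removing the floor typically requires free nonlinear corrections in all but one output direction. They conclude that a potential saves at most one such direction.

These results leave the size of the obstruction open. The lower bound has an unquantified constant, and the certified example has a floor of about $10^{-8}$ in dimension three. The general upper bound discards the uncorrected part of the nonlinear response, apart from one direction. It was thus unknown whether a potential can lose most of a high-dimensional head or always loses very little.

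We show that it always loses very little, and we find the exact rate. At standard scaling the worst-case error without corrections has order $\min\{d^{-1/3},\sqrt{(\log n)/d}\}$. For unrestricted context length it vanishes precisely when $\beta=o(d^{3/4})$. The corresponding threshold for a potential of the query is $d^{1/2}$, which is exactly the standard scale. Passing from the query to the key mean is therefore what makes every standard head nearly a gradient.

The reason is geometric. A gradient is constrained only along directions in which its input varies. At any resolution where the output changes appreciably, the key mean varies in far fewer than $d$ directions. A random rotation places most of the output in the remaining directions, where a gradient is free. The proof combines all resolutions in one potential without accumulating their errors. Explicit heads show that each resulting bound is attained.

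## 2 RELATED WORK

The closest work is Anonymous (2027). We use their readout class, their convexification through the affine branch, and their method of testing Jacobian symmetry by integration by parts. Their theorems decide when the error of a fixed head is zero. Ours determine how large it can be over all heads.

Attention with tied weights is a gradient in the query (Ramsauer et al., 2021; Xu et al., 2026), and related energies appear in Hoover et al. (2023) and Santos et al. (2025). Tomihari & Karakida (2025) report an accuracy cost of energy-compatible constraints. Abdelgalil & Georgiou (2026) recover general diffeomorphisms by composing optimal transport maps. We keep the given head and use a single potential.

Several ingredients are known. Square-root stability of maximum-entropy distributions in their means appears in Straszak & Vishnoi (2019). The freedom of normal derivatives goes back to Whitney (1934), and our sums over scales resemble those of Young (1936). We use stochastic localization (Eldan, 2013) in its estimation form (El Alaoui & Montanari, 2022). Lemma 2(iii) adapts the area identity of Pathak & Zhivotovskiy (2026) and Zadik (2026) by adding an entropy penalty. Correction directions are chosen by Gordon's (1988) escape theorem. The blocks in our extremal keys follow a classical way of building thick polytopes with few vertices (Figiel et al., 1977).

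## 3 THEORY

### 3.1 HEADS AND READOUTS

A *head* consists of $K,V\in\mathbb R^{n\times d}$ with rows $\|k_i\|,\|v_i\|\le1$, a bias $\eta\in\mathbb R^n$, and a probability law of queries supported on $\|\theta\|\le\beta$. Its weights, key mean, and output are
$$p(\theta)=\operatorname{softmax}(K\theta+\eta),\qquad s(\theta)=K^\top p(\theta),\qquad y(\theta)=V^\top p(\theta).$$
Scaled dot-product attention with queries and keys of norm at most $\sqrt d$ corresponds to $\beta=\sqrt d$. We call this *standard scaling*.

For two queries, Pinsker's inequality gives
$$\|y-y'\|^2\le\|p-p'\|_1^2\le \mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=(\theta-\theta')^\top(s-s').\tag{1}$$
Hence $y$ is a function of $s$, with no assumption on the keys. The readouts of Anonymous (2027) are
$$\widehat a(s)=Ls+b+T\nabla\phi(s)+Uz(s),\qquad U^\top U=I_k,\tag{2}$$
where $T$ is invertible, $\phi$ is convex and $C^1$, and $z$ is smooth. Let $\mathcal E_k^\star$ be the infimum of $\mathbb E\|\widehat a(s(\theta))-y(\theta)\|^2$. Let $\mathcal E^\star_{k,1}\ge\mathcal E_k^\star$ be the infimum with $T$ orthogonal.

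We observe the full output, so the upper bounds pass to every linear observation of norm at most one. The uniform law on a mean ball, used in the earlier work, is the case where $\beta$ is the largest query norm over that ball.

### 3.2 THE WORST-CASE ERROR FLOOR

Throughout, $c$ and $C$ denote positive absolute constants. Define
$$\Delta=\min\Big\{1,\ \frac{\beta^{4/3}}{d},\ \frac{\beta\sqrt{\log n}}{d},\ \frac{\beta^2}{d\sqrt{k+1}}\Big\}.$$

**Theorem 1.**

*(a) If $\beta\ge1$, $n\ge2$, and $0\le k\le\min\{d,\beta^2\}$, every head with at most $n$ keys satisfies $\mathcal E^\star_{k,1}\le C\Delta$.*

*(b) If $d\ge C$, $\beta\ge100\log d$, $n\ge d^5$, and $0\le k\le c\min\{d,\beta^2\}$, some head with at most $n$ keys satisfies $\mathcal E^\star_k\ge c\Delta$. This bound also holds when $T$ may be singular and $\phi$ nonconvex. The keys can be generic in the sense of Anonymous (2027), and the query law can have a density.*

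The upper bound uses a perfectly conditioned output matrix, and the lower bound allows every matrix. Ill-conditioning therefore improves the worst case by at most a constant factor. The next two theorems give part (a), and Section 4 describes the heads in part (b).

### 3.3 AN EXPLICIT POTENTIAL FOR EVERY CONTEXT LENGTH

For $x\in\mathbb R^d$ and $\lambda>0$, define the regularized inverse query
$$\theta_\lambda(x)=\arg\min_\theta\Big\{\log\sum_ie^{k_i^\top\theta+\eta_i}-x^\top\theta+\tfrac\lambda2\|\theta\|^2\Big\}.$$
Set $y_\lambda(x)=y(\theta_\lambda(x))$ and $P_\lambda(x)=s(\theta_\lambda(x))$. The first is a smoothed response. The second is a soft projection onto the key hull. Put
$$\lambda(t)=\frac{t^4}{2\beta^2},\qquad \tau(t)=\frac{2t^3}{5\beta^{4/3}},\qquad Y_t=y_{\lambda(t)},\qquad R_t(x)=x-P_{\tau(t)}(x).$$
With $\delta^2=\beta^{2/3}/(20\sqrt d)$, define for an orthogonal matrix $Q$
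$$\phi_Q=\langle Y_\delta,QR_\delta\rangle+\int_\delta^1\langle Y_t,Q\,\partial_tR_t\rangle\,dt.\tag{3}$$

**Theorem 2.** *Let $0<\beta\le d^{3/4}$. Let $Q$ be a uniformly random orthogonal matrix or a uniformly random signed permutation matrix. For every head and every $\|\theta\|\le\beta$,*
$$\mathbb E_Q\big\|Q\nabla\phi_Q(s(\theta))-y(\theta)\big\|^2\le\frac{6\beta^{4/3}}d.$$
*Consequently $\mathcal E^\star_{0,1}\le6\beta^{4/3}/d$ for all $\beta>0$.*

The potential does not depend on the query law. It becomes convex after adding a quadratic, whose gradient the affine branch cancels.

To see the mechanism, differentiate a single term $\langle y_\lambda,Q(x-P_\tau)\rangle$. The result is $Q^\top y_\lambda$ plus two errors, one containing $DP_\tau$ and the other containing $Dy_\lambda$. Both Jacobians have Frobenius norms bounded independently of $d$ and $n$. The random matrix then contributes a factor $1/d$ to each squared error. Formula (3) pairs each scale of the response with a suitable scale of the projection. Appendix A gives the proof.

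### 3.4 EFFECT OF CONTEXT LENGTH AND CORRECTIONS

The other two rates come from one information bound. For $\Gamma\in\mathbb R^{k\times d}$, let
$$I_\Gamma=\mathbb E\,\mathrm{KL}\big(p(\theta)\,\big\|\,\mathbb E[p(\theta)\mid\Gamma s(\theta)]\big).$$
This is the mutual information between the query and an index drawn from $p(\theta)$, given $k$ linear measurements of the key mean. When $k=0$ there is no conditioning.

**Theorem 3.** *For every head, every $0\le k\le d$, and every $\Gamma\in\mathbb R^{k\times d}$,*
$$\mathcal E^\star_{k,1}\le C\,\frac{1+\beta\sqrt{I_\Gamma}}d.\tag{4}$$
*Always $I_\Gamma\le\log n$. If $\beta\ge1$ and $k\ge1$, some $\Gamma$ satisfies $I_\Gamma\le C\beta^2/k$.*

In this regime many scales can contribute equally, so adding their errors by the triangle inequality would lose a logarithm. We replace the soft projections by posterior means of $s$ under decreasing Gaussian noise. Errors at distant scales then become almost orthogonal. Corrections let these posterior means use the measurements $\Gamma s$ at no cost. Appendix B gives the proof.

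### 3.5 ORDINARY READOUTS AND POTENTIALS OF THE QUERY

Two comparisons identify what produces the small error. An *ordinary readout* is (2) without the potential. A *query readout* is (2) evaluated at $\theta$ in place of $s$.

**Theorem 4.** *Let $d,\beta,n$ be as in Theorem 1(b). Up to absolute constants, the worst-case infimal risk of ordinary readouts is $1-k/d$ for $0\le k\le d$. That of query readouts is $\min\{1,\beta^2/d\}$ for $0\le k\le c\min\{d,\beta^2\}$.*

Table 1: Order of the worst-case error floor in the range of Theorem 1(b).

| Readout class | General $\beta$ | Standard scaling |
|---|---|---|
| Ordinary | $1$ | $1$ |
| Potential of the query | $\min\{1,\beta^2/d\}$ | $1$ |
| Potential of the key mean | $\Delta$ | $\min\{d^{-1/3},\sqrt{(\log n)/d},(k+1)^{-1/2}\}$ |

### 3.6 IMPLICATIONS FOR READOUT DESIGN

Exact and approximate representation lead to different designs. Fix a small tolerance $\epsilon$ and use standard scaling. Ordinary readouts can need $(1-C\epsilon)d$ free directions. A potential readout needs none once $d>(6/\epsilon)^3$, even when the value residual has full rank.

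A small correction branch also does little in the worst case. With unrestricted context length, it changes the order of the error only when $k\gg d^{2/3}$. With polynomial context length $n\ge d^5$, it does so only when $k\gg d/\log d$.

Finally, replacing $V$ by $VQ$ and the following output projection $O$ by $OQ$ leaves a network unchanged. Theorem 2 therefore says that permuting the value coordinates and flipping their signs makes the head output itself nearly a gradient in the key mean. Observing this property in a wide trained head is not, by itself, evidence that training found an energy.

## 4 EXTREMAL ATTENTION MAPS

The lower bound uses heads whose key means fill many parallel cubes of dimension $D$. On each cube, one output coordinate follows one input coordinate. All pairs of coordinates occur, with both signs. A potential imposes $\binom D2$ linear conditions on a $d\times D$ Jacobian, whatever $T$ is. It must therefore miss a fraction of order $D/d$ of these responses. The task is to realize large cubes with few keys and short queries.

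Choose integers $N\ge1$ and $25\le M\le G$ with $D=GN\le d/6$. Put $\varepsilon=\sqrt{M/G}$ and identify $[D]$ with $[G]\times[N]$. A key is indexed by three items:

- a label $(\sigma,u)\in\{\pm1\}\times[d]$, which selects the output direction;
- a block $g\in[G]$ with a pattern $\omega\in\{0,1\}^N$, which gives the hull its thickness;
- a coordinate $j\in[D]$ with a sign $h$, which produces a sharp change in the output near a face.

Assign to distinct labels distinct vectors $\ell_{\sigma,u}\in\mathbb R^{\lfloor d/2\rfloor}$, each the normalized indicator of three coordinates. Their pairwise inner products are at most $2/3$. With zero bias and zero padding, set
$$k_i=\frac13\Big(\ell_{\sigma,u},\ e_g,\ e_j,\ \frac1{\sqrt N}\Big[e_g\otimes\omega+\frac{\varepsilon h}Me_j\Big]\Big),\qquad v_i=\sigma h\,e_u.\tag{5}$$

Appendix C shows that the floor is at least $cMN/d$ when $D\ge4(k+1)$. The query budget requires $M\sqrt N\lesssim\beta$ and $N\sqrt G\lesssim\beta$, and the key budget requires $N\lesssim\log n$. Maximizing $MN$ under these constraints gives all four terms of $\Delta$.

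## 5 CONCLUSION

The error floor of potential-based attention in mean coordinates has worst-case order $\Delta$. At standard scaling it vanishes with the head dimension, uniformly over heads and context lengths.

The result concerns representation of a fixed head, with mean squared error measured relative to the largest value norm. The constants are too large to be informative at $d\le128$, and sharpness is proved only in the range of Theorem 1(b). The convex potential relies on the affine branch. We make no claim that it is cheaper to evaluate than the head, or that it is a Lyapunov function for recurrent updates.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

No result depends on numerical experiments. The appendices contain all proofs and state the external results they use.

## A PROOF OF THEOREM 2

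### A.1 PRELIMINARIES

**Convexification.** Any smooth $\phi$ is admissible in our upper bounds. Multiply it by a compactly supported cutoff equal to one near the bounded input set. Add $m\|x\|^2/2$ with $m$ large enough for global convexity, and replace $L$ by $L-mT$. The readout on the input set is unchanged.

**Random rotations.** Both laws of $Q$ satisfy $\mathbb E[Q_{ij}Q_{i'j'}]=\delta_{ii'}\delta_{jj'}/d$. Hence, for fixed matrices $A,A'$ and vectors $u,u'$,
$$\mathbb E_Q\langle AQu,A'Qu'\rangle=\frac{\langle A,A'\rangle_F\,\langle u,u'\rangle}d.\tag{6}$$
The same identity holds for $Q^\top$.

**Lemma 1.** *The maps $y_\lambda$ and $P_\lambda$ are smooth in $(\lambda,x)$, and*
$$\|Dy_\lambda\|_F^2\le\frac1{4\lambda},\qquad\|DP_\lambda\|_F^2\le\frac1{4\lambda}.$$
*At $x=s(\theta)$ with $\|\theta\|\le\beta$,*
$$\|y_\lambda-y(\theta)\|^2\le\frac{\lambda\beta^2}4,\quad \|x-P_\lambda\|\le\lambda\beta,\quad\|\partial_\lambda P_\lambda\|\le\beta,\quad\int_0^\infty\|\partial_\lambda y_\lambda\|^2d\lambda\le\frac{\beta^2}2.$$

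*Proof.* The optimality condition is $P_\lambda+\lambda\theta_\lambda=x$. At the query $\theta_\lambda$, let $\bar K$ and $\bar V$ have rows $\sqrt{p_i}(k_i-s)^\top$ and $\sqrt{p_i}(v_i-y)^\top$. Both have Frobenius norm at most one. Moreover $D_\theta s=\Sigma:=\bar K^\top\bar K$ and $D_\theta y=\bar V^\top\bar K$. The implicit function theorem gives smoothness and
$$D\theta_\lambda=(\Sigma+\lambda I)^{-1},\qquad\dot\theta:=\partial_\lambda\theta_\lambda=-(\Sigma+\lambda I)^{-1}\theta_\lambda.$$
Both Jacobian bounds follow from $\|\bar K(\Sigma+\lambda I)^{-1}\|_{\rm op}\le\sup_{t\ge0}t/(t^2+\lambda)=1/(2\sqrt\lambda)$.

At $x=s(\theta)$, inequality (1) gives
$$\|y_\lambda-y(\theta)\|^2\le\lambda(\theta-\theta_\lambda)^\top\theta_\lambda\le\lambda\beta^2/4.$$
The middle term is nonnegative, so $\|\theta_\lambda\|\le\beta$. This bounds $x-P_\lambda=\lambda\theta_\lambda$ and $\partial_\lambda P_\lambda=-\Sigma(\Sigma+\lambda I)^{-1}\theta_\lambda$. Finally,
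$$\|\partial_\lambda y_\lambda\|^2\le\dot\theta^\top(\Sigma+\lambda I)\dot\theta=-\tfrac12\partial_\lambda\|\theta_\lambda\|^2,$$
and integration gives the last bound. ∎

### A.2 THE GRADIENT OF THE POTENTIAL

Dots now denote derivatives in $t$. We have $\nabla\langle Y,QR\rangle=DR^\top Q^\top Y+DY^\top QR$. Apply this to (3), integrate the terms containing $D\dot R_t$ by parts in $t$, and use $DR_t=I-DP_{\tau(t)}$. At $x=s(\theta)$ this gives
$$\begin{aligned}\nabla\phi_Q-Q^\top y={}&Q^\top(Y_\delta-y)-DP_{\tau(1)}^\top Q^\top Y_1+\int_\delta^1DP_{\tau(t)}^\top Q^\top\dot Y_t\,dt\\&+DY_\delta^\top QR_\delta+\int_\delta^1DY_t^\top Q\dot R_t\,dt.\end{aligned}$$

Write $\tau_1=\tau(1)$. We bound $\sqrt d$ times the $L^2(Q)$ norm of each term, using (6), Lemma 1, and Minkowski's inequality.

The first term contributes at most $\sqrt d\,\delta^2/(2\sqrt2)=\beta^{2/3}/(40\sqrt2)$. The second contributes at most $1/(2\sqrt{\tau_1})$. By Cauchy–Schwarz and $\lambda'(t)=2t^3/\beta^2$, the third contributes at most
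$$\int_\delta^1\frac{\|\dot Y_t\|}{2\sqrt{\tau_1t^3}}\,dt\le\frac1{2\sqrt{\tau_1}}\Big(\frac{\beta^2}2\Big)^{1/2}\Big(\int_0^1\frac{\lambda'(t)}{t^3}dt\Big)^{1/2}=\frac1{2\sqrt{\tau_1}}.$$
For the last two terms, use $\|DY_t\|_F\le\beta/(\sqrt2\,t^2)$, $\|R_\delta\|\le\tau_1\delta^3\beta$, and $\|\dot R_t\|\le3\tau_1t^2\beta$. Together they contribute at most $3\tau_1\beta^2/\sqrt2$.

Since $\tau_1=\frac25\beta^{-4/3}$, the total is at most
$$\Big(\frac1{40\sqrt2}+\sqrt{\frac52}+\frac6{5\sqrt2}\Big)\beta^{2/3}<2.448\,\beta^{2/3}<\sqrt6\,\beta^{2/3}.$$
This proves the pointwise bound. Averaging over queries, selecting $Q$, and convexifying proves the bound on $\mathcal E^\star_{0,1}$. For $\beta>d^{3/4}$ the zero readout suffices, since its risk is at most one. ∎

## B PROOFS OF THEOREMS 3 AND 1(a)

### B.1 NOISY OBSERVATIONS OF THE KEY MEAN

Let $S=s(\theta)$ have law $\mu$. Let $W,W'$ be Brownian motions in $\mathbb R^d,\mathbb R^k$, independent of each other and of $\theta$. Fix $h>0$. Let $\mathcal F_0$ be generated by $(u\Gamma S+W'_u)_{u\le h}$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $Z_u=uS+W_u$ for $u\le t$. Define
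$$\widehat S_t=\mathbb E[S\mid\mathcal F_t],\qquad A_t=\operatorname{Cov}(S\mid\mathcal F_t),\qquad m(t)=\mathbb E\operatorname{tr}A_t.$$
Also set $\bar p=\mathbb E[p(\theta)\mid\mathcal F_0]$ and $\mathcal I=\mathbb E\,\mathrm{KL}(p(\theta)\|\bar p)$.

As $h\to\infty$, martingale convergence gives $\bar p\to\mathbb E[p(\theta)\mid\Gamma S]$. The quantity $\mathcal I$ is the expected entropy of $\bar p$ minus that of $p(\theta)$. Thus $\mathcal I\to I_\Gamma$ and $I_\Gamma\le\log n$.

For a standard Gaussian vector $\xi$, a positive probability vector $r$, and $\gamma>0$, the Gibbs variational formula and Jensen's inequality give
$$\mathbb E\max_q\{\xi^\top K^\top q-\gamma\,\mathrm{KL}(q\|r)\}=\gamma\,\mathbb E\log\sum_ir_ie^{\xi^\top k_i/\gamma}\le\frac1{2\gamma}.\tag{7}$$
Here and below in this appendix, $q$ ranges over probability vectors.

**Lemma 2.** *For $0\le t'<t$:*

*(i) $m(t')-m(t)=\int_{t'}^t\mathbb E\|A_u\|_F^2\,du$.*

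*(ii) $\mathbb E[A_t\mid\mathcal F_{t'}]\preceq I_d/(t-t')$.*

*(iii) $\int_0^\infty m(u^2)\,du\le2\sqrt{2\mathcal I}$.*

*Proof.* For a bounded signal observed through $Z$, the posterior mean satisfies $d\widehat S_t=A_t\,dB_t$, where $B$ is a Brownian motion in the observation filtration (Eldan, 2013; El Alaoui & Montanari, 2022). Apply this conditionally on $\mathcal F_0$. Itô's isometry gives (i).

The estimator $(Z_t-Z_{t'})/(t-t')$ has error independent of $\mathcal F_{t'}$, with covariance $I_d/(t-t')$. The posterior mean does at least as well in every direction. This gives (ii).

For (iii), take $\xi$ independent of $(\theta,\mathcal F_0)$ and define
$$g(u)=\max_q\Big\{\xi^\top(K^\top q-S)-\frac u2\|K^\top q-S\|^2-\gamma\,\mathrm{KL}(q\|\bar p)\Big\}.$$
The maximizer $q_u$ is unique, so $g'(u)=-\frac12\|K^\top q_u-S\|^2$. It depends only on $\bar p$ and $uS+\xi$. Jointly with $(\theta,\mathcal F_0)$, the vector $uS+\xi$ has the law of $Z_{u^2}/u$. Hence $m(u^2)\le\mathbb E\|K^\top q_u-S\|^2$.

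Taking $q=p(\theta)$ shows $\mathbb Eg(u)\ge-\gamma\mathcal I$, and (7) shows $\mathbb Eg(0)\le1/(2\gamma)$. The integral in (iii) is therefore at most $1/\gamma+2\gamma\mathcal I$. Optimize over $\gamma$. ∎

### B.2 THE POTENTIAL

For $j\ge0$ put $u_j=2^j\beta$, $m_j=m(u_j^2)$, and $w_j=u_jm_j$. The function $m$ is nonincreasing. Integrating over the intervals $[u_j/2,u_j]$ gives
$$w:=\sum_jw_j\le4\sqrt{2\mathcal I}.\tag{8}$$
By Lemma 2(i), we can choose $t_j\in[u_j^2,2u_j^2]$ with
$$\mathbb E\|A_{t_j}\|_F^2\le m_j/u_j^2.\tag{9}$$

In this appendix let $Y_j=y_{1/(\beta u_j)}$, $Y_{-1}=0$, and $F_j=Y_j-Y_{j-1}$. At $S$, Lemma 1 gives
$$\|Y_j-y\|\le\tfrac12\,2^{-j/2},\qquad\|F_j\|\le\tfrac54\,2^{-j/2},\qquad\|DY_j\|_F^2\le\beta u_j/4.\tag{10}$$

Fix the Brownian paths and an integer $J$. For $j\le J$, let $\Pi_j(x)$ be the mean of the probability measure proportional to
$$\exp\Big\{\big\langle t_jx+W_{t_j}+\Gamma^\top(h\Gamma x+W_h'),\,x'\big\rangle-\tfrac{t_j}2\|x'\|^2-\tfrac h2\|\Gamma x'\|^2\Big\}\,\mu(dx').$$
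This is a smooth function of $x$. Bayes' formula gives
$$\Pi_j(S)=\widehat S_{t_j},\qquad D\Pi_j(S)=A_{t_j}(t_jI_d+h\Gamma^\top\Gamma).$$
Set $\Pi_{J+1}(x)=x$ and $H_j=\Pi_{j+1}-\Pi_j$. With an independent random $Q$ as in Theorem 2, define
$$\phi=\sum_{j=0}^J\langle Y_j,QH_j\rangle=\sum_{j=0}^J\langle F_j,Q(x-\Pi_j)\rangle.$$
Differentiate the $Y_j$ in the first expression and the remaining factors in the second. At $S$,
$$\nabla\phi=Q^\top Y_J-\underbrace{\sum_jt_jA_{t_j}Q^\top F_j}_{X_1}+\underbrace{\sum_jDY_j^\top QH_j}_{X_2}-h\Gamma^\top\Gamma\sum_jA_{t_j}Q^\top F_j.$$

For fixed paths, the last term is a smooth function of $S$ with values in $\operatorname{range}\Gamma^\top$. Take $T=Q$ and choose $U$ with range containing $Q\operatorname{range}\Gamma^\top$. The correction cancels that term exactly.

### B.3 ALMOST ORTHOGONALITY OF THE SCALES

Expectations now include $\theta,W,W'$, and $Q$.

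**The term $X_1$.** For $i<j$ we have $t_j\ge2t_i$. Lemma 2(ii) gives
$$t_it_j\,\mathbb E\langle A_{t_i},A_{t_j}\rangle_F\le\frac{t_it_j}{t_j-t_i}\,m_i\le4u_iw_i.$$
By (9), the final bound also holds for $i=j$. The inner products are nonnegative, so (6) and (10) give
$$d\,\mathbb E\|X_1\|^2\le\frac{25}4\,\beta\sum_iw_i\Big(1+2\sum_{l\ge1}2^{-l/2}\Big)\le37\beta w.$$

**The term $X_2$.** By (6) and (10),
$$d\,\mathbb E\|X_2\|^2\le\frac\beta4\sum_{i,j}\sqrt{u_iu_j}\;\mathbb E|\langle H_i,H_j\rangle|.$$
At $S$, the $H_j$ are martingale increments with $\mathbb E[H_jH_j^\top\mid\mathcal F_{t_j}]\preceq A_{t_j}$. In particular $\mathbb E\|H_j\|^2\le m_j$. By Cauchy–Schwarz, the terms with $|i-j|\le1$ total at most $\frac34\beta w$.

If $j\ge i+2$, then $H_i$ is $\mathcal F_{t_{i+1}}$-measurable and $t_j-t_{i+1}\ge u_j^2/2$. Lemma 2(ii) gives
$$\mathbb E\langle H_i,H_j\rangle^2\le\mathbb E[H_i^\top A_{t_j}H_i]\le2m_i/u_j^2.$$
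Using Cauchy–Schwarz and $\sum_i1/u_i\le2/\beta$, the terms with $|i-j|\ge2$ total at most
$$\frac\beta2\sum_i\sum_{j\ge i+2}\sqrt{\frac{2w_i}{u_j}}\le\frac54\,\beta\sum_i\sqrt{\frac{w_i}{u_i}}\le2\sqrt{\beta w}.$$

Some realization of $(Q,W,W')$ therefore has risk at most
$$3\Big(2^{-J-2}+\frac{38\beta w+2\sqrt{\beta w}}d\Big).$$
Convexify, use (8), and let $J$ and $h$ tend to infinity. This proves (4).

### B.4 CHOICE OF CORRECTION DIRECTIONS

We use the escape theorem (Gordon, 1988; Vershynin, 2018, Section 9.4). There are absolute $c_0,C_0>0$ with the following property. Let $\Omega$ be a subset of the unit sphere, and suppose $k\ge C_0(\mathbb E\sup_{x\in\Omega}\xi^\top x)^2$. Then the kernel of a standard Gaussian $k\times d$ matrix $\Gamma$ misses $\Omega$ with probability at least $1-2e^{-c_0k}$.

Fix $\|\theta\|\le\beta$, with weights $p$ and mean $s$. Put $\rho=4C_0\beta/k$. Let $\Omega$ consist of the unit vectors of the form $(K^\top q-s)/\rho$ with $\mathrm{KL}(q\|p)\le2\beta\rho$. Optimizing $\gamma$ in (7) gives $\mathbb E\sup_\Omega\xi^\top x\le2\sqrt{\beta/\rho}$, so the escape theorem applies.

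Suppose $\|\theta'\|\le\beta$ and $\rho':=\|s'-s\|>\rho$. By (1), $\mathrm{KL}(p'\|p)\le2\beta\rho'$. By convexity, $q=p+(\rho/\rho')(p'-p)$ satisfies $\mathrm{KL}(q\|p)\le2\beta\rho$. Hence $(s'-s)/\rho'\in\Omega$. On the escape event, every such $\theta'$ therefore has $\Gamma s'\ne\Gamma s$.

Now let $\theta,\theta'$ be conditionally independent copies of the query given $(\Gamma,\Gamma S)$. Convexity of relative entropy and (1) give
$$\mathbb E_\Gamma I_\Gamma\le\mathbb E\,\mathrm{KL}(p\|p')\le2\beta\,\mathbb E\|s-s'\|\le2\beta(\rho+4e^{-c_0k})\le C\beta^2/k.$$
This completes the proof of Theorem 3. ∎

**Proof of Theorem 1(a).** The zero readout and Theorem 2 give the first two terms of $\Delta$. Theorem 3 gives the third, and also the fourth when $k\ge1$. The additive constant in (4) is absorbed because $\beta\ge1$, $n\ge2$, and $k\le\beta^2$. When $k=0$, the fourth term is at least the second. ∎

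## C PROOF OF THEOREM 1(b)

### C.1 A DIMENSION COUNT FOR JACOBIANS

In this appendix and the next, $x\in[-1,1]^D$ has independent coordinates with density $\cos^2(\pi t/2)$. Independently, $(\sigma,u,a)$ is uniform on $\{\pm1\}\times[d]\times[D]$.

**Lemma 3.** *Let the input be $o_{\sigma,u,a}+Ex$, with arbitrary centers $o_{\sigma,u,a}$ and a fixed injective $E\in\mathbb R^{d\times D}$. Let the target be $\sigma f_a(x)e_u$ with $f_a\in C^1$. Suppose the matrix with rows $\mathbb E\nabla f_a^\top$ has smallest singular value at least $\kappa$. Then every readout (2), with any matrix $T$ and any $C^1$ potential, has risk at least*
$$\frac{\kappa^2}{\pi^2}\cdot\frac{(D-1)/2-k}d.$$
*Every ordinary readout has risk at least $\kappa^2\pi^{-2}(1-k/d)$.*

*Proof.* Let $\zeta_j=\pi\tan(\pi x_j/2)$, so that $\mathbb E\zeta\zeta^\top=\pi^2I_D$. For a vector function $F$ of $x$, put $\mathcal J(F)=\mathbb E[F\zeta^\top]$. Bessel's inequality gives $\mathbb E\|F\|^2\ge\pi^{-2}\|\mathcal J(F)\|_F^2$. For $F\in C^1$, integration by parts gives $\mathcal J(F)=\mathbb E\,DF$.

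Consequently $E^\top\mathcal J(\nabla\phi(o+Ex))$ is symmetric for $\phi\in C^2$. Mollification extends this to $\phi\in C^1$. On every cube, $\mathcal J(\widehat a)$ thus lies in the same affine space $LE+\mathcal S$, where
$$\mathcal S=\{TH+UH':\ H\in\mathbb R^{d\times D},\ E^\top H\text{ symmetric},\ H'\in\mathbb R^{k\times D}\}.$$
This subspace has codimension at least $\binom D2-kD$.

Let $\mathcal P$ be the orthogonal projector onto $\mathcal S^\perp$, and put $r_a=\mathbb E\nabla f_a$. The risk is at least
$$\frac1{2\pi^2dD}\sum_{\sigma,u,a}\|\mathcal P(\sigma e_ur_a^\top-LE)\|_F^2\ge\frac1{\pi^2dD}\sum_{u,a}\|\mathcal P(e_ur_a^\top)\|_F^2\ge\frac{\kappa^2\operatorname{tr}\mathcal P}{\pi^2dD}.$$
The first step is the parallelogram law, and the second uses $\sum_ar_ar_a^\top\succeq\kappa^2I_D$. For ordinary readouts, take $T=0$, so that $\operatorname{tr}\mathcal P=(d-k)D$. ∎

### C.2 QUERIES WHOSE MEANS FILL PARALLEL CUBES

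Use the keys and values (5), and let $\Lambda=15\log d$. Given $(\sigma,u,a)$ and $\alpha\in\mathbb R^D$, set
$$\theta=3\big(\Lambda\ell_{\sigma,u},\ \gamma,\ \gamma',\ \sqrt N\alpha\big),$$
where
$$\gamma_g=-\sum_{l=1}^N\log(1+e^{\alpha_{(g,l)}}),\qquad\gamma'_j=\mathbf 1_{j=a}\log(D-1)-\log\cosh(\varepsilon\alpha_j/M).$$

The logit is a sum of three terms, so the label, the pair $(g,\omega)$, and the pair $(j,h)$ are independent under $p(\theta)$. The block $g$ is uniform. The coordinate $j$ has probability $q_a=1/2$ at $a$ and $q_j=1/(2D-2)$ elsewhere. With $\operatorname{sig}(t)=1/(1+e^{-t})$,
$$\mathbb E[\omega_l\mid g]=\operatorname{sig}(\alpha_{(g,l)}),\qquad\mathbb E[h\mid j]=\tanh(\varepsilon\alpha_j/M).$$

The first three components of $s(\theta)$ therefore do not depend on $\alpha$. Coordinate $j$ of the fourth is $\chi_j(\alpha_j)/(3G\sqrt N)$, where
$$\chi_j=\operatorname{sig}+\psi_j,\qquad\psi_j(t)=q_j\varepsilon^{-1}\tanh(\varepsilon t/M).$$
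Each $\chi_j$ has positive derivative. Define $\alpha$ as a function of $x$ by
$$\chi_a(\alpha_a)=-\frac15+\frac{x_a}{10},\qquad\chi_j(\alpha_j)=\frac12+\frac{x_j}{10}\quad(j\ne a).$$

These equations are solvable. For $j\ne a$ we have $\chi_j(-1)<0.4$ and $\chi_j(1)>0.6$, so $|\alpha_j|\le1$. Since $\varepsilon\le1$, we have $\chi_a(-M)\le e^{-25}-\frac12\tanh1<-0.3$ and $\chi_a(-M/5)>-0.1$. Thus $-M\le\alpha_a\le-M/5$. The key mean now has exactly the form $o_{\sigma,u,a}+Ex$ with a common injective $E$.

**The response.** All other labels have total probability at most $2de^{-\Lambda/3}$. Hence $y$ is within $d^{-2}$ of $\sigma f_a(x)e_u$, where
$$f_a=\mathbb Eh=\varepsilon\sum_j\psi_j(\alpha_j),\qquad\frac{\partial f_a}{\partial x_j}=\frac\varepsilon{10}\cdot\frac{\psi_j'}{\operatorname{sig}'+\psi_j'}(\alpha_j).$$
For $j=a$ we have $\psi_a'\ge1/(5M)\ge e^{-M/5}\ge\operatorname{sig}'$, because $M\ge25$. This derivative is therefore at least $\varepsilon/20$. For $j\ne a$ we have $\psi_j'\le1/50$ and $\operatorname{sig}'\ge0.19$, so the derivative lies in $[0,\varepsilon/40]$.

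By symmetry, the matrix in Lemma 3 has equal diagonal entries and equal nonnegative off-diagonal entries. Its smallest singular value is at least $\kappa=\varepsilon/40$.

**The query norm.** We have $\|\gamma\|\le2N\sqrt G$, $\|\gamma'\|\le\log d+\sqrt D$, and $\|\alpha\|\le M+\sqrt D$. Therefore
$$\|\theta\|\le48\log d+12N\sqrt G+3M\sqrt N.\tag{11}$$

### C.3 CHOICE OF PARAMETERS

Let $\beta_0=\beta/30$ and choose
$$N=\Big\lfloor\min\Big\{\frac{\log n}5,\ \beta_0^{2/3},\ \frac{\beta_0^2}{8(k+1)},\ \sqrt d\Big\}\Big\rfloor,$$
$$M=\Big\lfloor\min\Big\{\frac{\beta_0}{\sqrt N},\ \frac d{6N}\Big\}\Big\rfloor,\qquad G=\max\Big\{M,\Big\lceil\frac{4(k+1)}N\Big\rceil\Big\}.$$
With suitable absolute constants, the hypotheses give $N\ge1$, $M\ge25$, and $8(k+1)\le d/6$.

If $G=M$, then $D\le d/6$ and $N^2G\le\beta_0N^{3/2}\le\beta_0^2$. Otherwise $G\le8(k+1)/N$, and the same two bounds hold. Since also $M\sqrt N\le\beta_0$, inequality (11) gives $\|\theta\|\le0.98\beta$.

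We have $D\ge4(k+1)$ and $\varepsilon^2D=MN$. By Lemma 3, the risk for the targets $\sigma f_ae_u$ is at least
$$\frac{MN}{6400\pi^2d}.\tag{12}$$
Moreover $MN\ge\frac12\min\{\beta_0\sqrt N,d/6\}$. If the minimum defining $N$ is attained at one of its first three entries, then $\beta_0\sqrt N$ is at least a constant times $\beta\sqrt{\log n}$, $\beta^{4/3}$, or $\beta^2/\sqrt{k+1}$, respectively. If it is attained at the fourth, then $\beta_0\ge d^{3/4}$ and $\beta_0\sqrt N\ge d/2$. In every case (12) is at least $c\Delta$.

### C.4 GENERIC KEYS AND A DENSITY

Let $\mathcal N$ be the orthogonal complement of the span of the key differences. It is nonzero, since the entries of $e_g$ have constant sum. Project the queries onto $\mathcal N^\perp$, which does not change the weights. Replace each $k_i$ by all keys $k_i\pm\nu/10$, where $\nu$ runs over an orthonormal basis of $\mathcal N$, and keep its value. This leaves $s$ and $y$ unchanged.

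The new keys affinely span $\mathbb R^d$ and have norm below one. Their number is at most
$$2d\cdot(2d\cdot G2^N\cdot2D)\le d^42^N\le n.$$

The cubes now form a compact subset of the interior of the key hull. Near this set, the inverse query and the response are jointly continuous in the mean and the keys, by the implicit function theorem. Generic key sets are dense. We may therefore perturb the keys to be generic and add to the mean an independent shift, uniform on a small ball. For small enough perturbations, the inverse queries have norm at most $\beta$ and the response changes by at most $d^{-2}$. The resulting query law has a density.

Lemma 3 applies conditionally on the shift. The true response is within $2d^{-2}$ of the target used in (12), so
$$\sqrt{\mathcal E_k^\star}\ge\frac1{80\pi}\sqrt{\frac{MN}d}-\frac2{d^2}\ge c\sqrt\Delta$$
for large $d$. ∎

## D PROOF OF THEOREM 4

**Ordinary readouts.** Let $U$ span the top $k$ eigenvectors of $\mathbb Eyy^\top$. By (1), $U^\top y$ is a continuous function of $s$ on the compact set of attainable means, so smooth $z$ approximate it uniformly. The remaining eigenvalues sum to at most $1-k/d$.

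For the lower bound, take the head of Appendix C with parameters chosen for $k=0$. Then $G=M$ and $\kappa=1/40$. For every $k<d$, Lemma 3 bounds the root risk below by $\sqrt{1-k/d}/(40\pi)-2d^{-2}\ge c\sqrt{1-k/d}$.

**Query readouts.** Take $\phi(\theta)=\langle y(\theta),Q\theta\rangle$. Then $\nabla\phi-Q^\top y=D_\theta y^\top Q\theta$, and $\|D_\theta y\|_F\le1$. By (6), the expected risk is at most $\beta^2/d$. Convexification and comparison with the zero readout give the upper bound.

For the lower bound, let $D=\lfloor\min\{\beta^2/16,d/4\}\rfloor$, so that $D\ge4(k+1)$. Assign distinct normalized indicators of triples $\ell_{\sigma,u,a}\in\mathbb R^{\lfloor d/2\rfloor}$ to the $2dD$ labels. Use zero bias and the $4dD\le n$ keys and values
$$k_i=\tfrac12(\ell_{\sigma,u,a},\,he_a),\qquad v_i=\sigma he_u,\qquad h=\pm1.$$
The queries $\theta=2(\Lambda\ell_{\sigma,u,a},x)$, with $\Lambda=15\log d$, have norm at most $\beta$. All other labels receive total weight at most $2dD\cosh(1)e^{-\Lambda/3}\le d^{-3}$. The output is thus within $2d^{-3}$ of $\sigma\tanh(x_a)e_u$.

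Lemma 3 applies to the input $\theta$ with $\kappa=\operatorname{sech}^21$. It gives risk at least $cD/d$, which has order $\min\{1,\beta^2/d\}$. ∎
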